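# A Characterization of Superlinear Convergence at Singular Zeros of Monotone Analytic Mappings, with Applications to Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis and Moré characterized the superlinear convergence of sequences

$$x_{k+1}=x_k-B_k^{-1}F(x_k)$$

to a zero of $F$ at which the Jacobian matrix is nonsingular. We extend their theorem to every zero at which $F$ has a one-to-one weighted homogeneous principal part. The main result is that a nonconstant monotone analytic mapping has such a principal part at each of its zeros, however degenerate, and whether isolated or not. The error is measured with the weights determined by the zero. When $F$ is the gradient of a convex analytic function, this gives a necessary and sufficient condition for Q-superlinear convergence of the function values, with no assumption on the Hessian.

As an application, we consider convex analytic functions of two variables whose Taylor series at the minimizer begins with a form of degree at least four that has a positive definite Hessian away from the origin. The Davidon-Fletcher-Powell method with exact line searches is shown to be Q-superlinear for an open set of initial data. For an open set of leading forms, it is Q-superlinear for all initial data.

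## 1. Introduction.

We study the speed with which an iteration

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad k=0,1,\ldots,\tag{1.1}$$

or its damped form

$$x_{k+1}=x_k-\lambda_kB_k^{-1}F(x_k),\tag{1.2}$$

approaches a zero $x^*$ of a mapping $F:R^n\to R^n$. The matrices $B_k$ are nonsingular, and $s_k=x_{k+1}-x_k$ denotes the step. Suppose that $x_k\to x^*$, that $F'$ is continuous at $x^*$, and that $F'(x^*)$ is nonsingular. Dennis and Moré [7, Theorem 2.2] proved that the convergence is then Q-superlinear exactly when

$$\|[B_k-F'(x^*)]s_k\|=o(\|s_k\|).\tag{1.3}$$

This theorem has since been carried over to inexact methods [6], nonsmooth equations [11, 17], and generalized equations [3, 4, 9]. In these extensions nonsingularity is either retained or replaced by a property, such as strong metric subregularity, that reduces to it for a smooth square system. Rate estimates under subregularity of other orders appear in [4, 15]. Lee and Wright [12] recently showed that the Dennis-Moré condition is not sufficient at degenerate solutions, even for convex quadratics.

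Asking for a higher order of accuracy in (1.3) does not restore the theorem. For $F(x)=x^3$, the left side of (1.3) is asymptotic to $|s_k|^3$ along a superlinear sequence. It equals $27|s_k|^3$ along the Newton sequence, which converges linearly. Thus the term $F'(x^*)s_k$ itself must be replaced.

The purpose of this paper is to identify the replacement, and to prove that it exists for every nonconstant monotone analytic $F$. This class includes the optimality equations of analytic convex minimization problems and of analytic convex-concave saddle point problems. The linear mapping $F'(x^*)$ gives way to a one-to-one polynomial mapping, and the norms in (1.3) acquire weights. For instance, let $F$ be the gradient of $f(\xi,\zeta)=\xi^4/4+\zeta^2/2$ and let $x_k\to0$. Then $f(x_{k+1})/f(x_k)\to0$ if and only if

$$|(B_ks_k)_1-(s_k)_1^3|^{4/3}+|(B_ks_k)_2-(s_k)_2|^2=o\big((s_k)_1^4+(s_k)_2^2\big).$$

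As in (1.3), only the action of $B_k$ on $s_k$ matters.

Section 2 contains the characterization and the main result, Theorem 2.6. In Section 3 we show that Powell's result [18] on the superlinear convergence of the Davidon-Fletcher-Powell method has a counterpart, in two variables, at certain minimizers where the Hessian vanishes. Section 4 gives a converse to the characterization, a version in the ordinary norm, a result on a self-scaling method in $n$ variables, and an example. We close with a comparison with earlier work.

## 2. Characterization of Superlinear Convergence at a Singular Zero.

Let $\|\cdot\|$ be the Euclidean norm. We write $\varphi\asymp\psi$ if each quantity is bounded by a constant multiple of the other. For a vector $a=(a_1,\ldots,a_\ell)$ of positive numbers, $u\in R^\ell$ and $t>0$, set

$$|u|_a=\max_i|u_i|^{a_i},\qquad T_a(t)=\operatorname{diag}(t^{1/a_1},\ldots,t^{1/a_\ell}),\tag{2.1}$$

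so that $|T_a(t)u|_a=t|u|_a$. If $b$ is a second such vector, we call a continuous mapping $G:R^\ell\to R^\ell$ *$(a,b)$-homogeneous* when

$$G(T_a(t)u)=T_b(t)G(u)\qquad\text{for all }u\text{ and all }t>0.\tag{2.2}$$

Let $F$ be defined near a zero $x^*$, and let $L$ and $M$ be $\ell\times n$ matrices of rank $\ell$. An $(a,b)$-homogeneous $G$ is a *principal part* of $F$ at $x^*$, relative to $L$ and $M$, if

$$|MF(x)-G(L(x-x^*))|_b=o(|L(x-x^*)|_a)\qquad\text{as }x\to x^*.\tag{2.3}$$

We allow $\ell<n$ in order to treat zeros that are not isolated. For a sequence $\{x_k\}$ we put $u_k=L(x_k-x^*)$. The first result compares two properties of an arbitrary sequence of trial steps.

**Lemma 2.1** Let $G$ be a principal part of $F$ at $x^*$, let $x_k\to x^*$ with $u_k\ne0$, and let $p_k\in R^\ell$. Then

$$|u_k+p_k|_a=o(|u_k|_a)\tag{2.4}$$

implies

$$|G(-p_k)-MF(x_k)|_b=o(|p_k|_a).\tag{2.5}$$

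If $G$ is one-to-one, then (2.5) also implies (2.4).

*Proof:* Let $t_k=\max\{|u_k|_a,|p_k|_a\}$ and

$$\hat u_k=T_a(1/t_k)u_k,\qquad \hat p_k=T_a(1/t_k)p_k,\qquad \hat v_k=T_b(1/t_k)MF(x_k).$$

By (2.2) and (2.3), $\hat v_k-G(\hat u_k)\to0$. Conditions (2.4) and (2.5) become

$$|\hat u_k+\hat p_k|_a=o(|\hat u_k|_a),\qquad |G(-\hat p_k)-\hat v_k|_b=o(|\hat p_k|_a).$$

The points $\hat u_k$ and $-\hat p_k$ lie in the compact set $\{|u|_a\le1\}$, on which $G$ and $|\cdot|_a$ are uniformly continuous. The larger of $|\hat u_k|_a$ and $|\hat p_k|_a$ equals one, so both tend to one whenever $\hat u_k+\hat p_k\to0$.

If (2.4) holds, then $\hat u_k+\hat p_k\to0$. Hence $G(-\hat p_k)-\hat v_k\to0$ and $|\hat p_k|_a\to1$, which gives (2.5).

If (2.5) holds, then $G(-\hat p_k)-G(\hat u_k)\to0$. A continuous one-to-one mapping of a compact set has a uniformly continuous inverse. Hence $\hat u_k+\hat p_k\to0$ and $|\hat u_k|_a\to1$, which gives (2.4). ∎

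**Theorem 2.2** Let $F$ have a one-to-one principal part $G$ at the zero $x^*$. Suppose that a sequence generated by (1.1) converges to $x^*$, with $u_k\neq0$ for large $k$. Then

$$\lim_{k\to\infty}\frac{|u_{k+1}|_a}{|u_k|_a}=0\tag{2.6}$$

if and only if

$$|MB_ks_k+G(-Ls_k)|_b=o(|Ls_k|_a).\tag{2.7}$$

*Proof:* Take $p_k=Ls_k$ in Lemma 2.1, and use $B_ks_k=-F(x_k)$. ∎

If $F'(x^*)$ is nonsingular, we may take $L=M=I$, $a_i=b_i=1$ and $G=F'(x^*)$. Then (2.7) is (1.3), and we recover the theorem of Dennis and Moré. (Their further conclusion that (1.3) forces $F(x^*)=0$ holds because (1.3) gives $B_ks_k\to0$.) More generally, (2.6) is ordinary Q-superlinear convergence whenever $\ell=n$ and the $a_i$ are equal. Their corollary on step lengths also carries over.

**Corollary 2.3** Let $F$ be as in Theorem 2.2, and let a sequence generated by (1.2) converge to $x^*$ with $u_k\ne0$. Assume that (2.7) holds with $h_k=-B_k^{-1}F(x_k)$ in place of $s_k$. Then (2.6) holds if and only if $\lambda_k\to1$.

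*Proof:* Let $\hat u_k$ and $\hat h_k$ be the images of $u_k$ and $Lh_k$ under $T_a(1/|u_k|_a)$. Lemma 2.1 gives $\hat u_k+\hat h_k\to0$, so for large $k$ the norm $\|\hat h_k\|$ is bounded above and away from zero. Condition (2.6) says that $(\hat u_k+\hat h_k)+(\lambda_k-1)\hat h_k\to0$, and the result follows. ∎

The scope of Theorem 2.2 depends on which mappings have a one-to-one principal part. We now show that monotonicity and analyticity suffice. Recall that $F$ is *monotone* on a set $D$ if $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'\in D$. The proof rests on the following rigidity property.

**Lemma 2.4** Let $G:R^n\to R^n$ be a monotone polynomial mapping with $G(0)=0$. If $v^TG(tv)=0$ for all real $t$, then $v^TG(x)$ is a linear function of $x$.

*Proof:* Monotonicity at the points $x$ and $tv$ gives

$$x^TG(tv)+t\,v^TG(x)\le x^TG(x).$$

Using this for both $x$ and $-x$, we find that $|x^TG(tv)|$ grows at most linearly in $t$, for each $x$. Therefore $G(tv)=tg$ for some vector $g$. The inequality now says that $t(x^Tg+v^TG(x))$ is bounded above as $t$ ranges over $R$. Hence $v^TG(x)=-g^Tx$. ∎

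Let $F$ be monotone and analytic near $x^*=0$, with $F(0)=0$. Let $A=F'(0)$ have rank $d$ and null space $N$. Since $A+A^T$ is positive semidefinite, $Av=0$ implies $(A+A^T)v=0$, and so $A^Tv=0$. Thus $A$ maps $N^\perp$ one-to-one onto itself.

For $v\in N$, let $\omega(v)\le\infty$ be the order of vanishing at $t=0$ of the function $t\,v^TF(tv)$. This function is nonnegative and is $O(t^3)$. So $\omega(v)$ is either infinite or an even integer not less than 4.

Call a basis $q_1,\ldots,q_n$ *admissible* if $q_1,\ldots,q_d$ span $N^\perp$ and the remaining vectors span $N$. For such a basis put

$$m_i=2\quad(i\le d),\qquad m_i=\omega(q_i)\quad(i>d),\qquad w_i=1/m_i,$$

with $1/\infty=0$, and define

$$\Phi_i(z)=q_i^TF(z_1q_1+\cdots+z_nq_n).$$

The mapping $\Phi$ is again monotone. The *weight* of a monomial $z^\alpha$ is $\alpha\cdot w=\sum_j\alpha_jw_j$.

**Lemma 2.5** For any admissible basis, every monomial $z^\alpha$ that occurs in the Taylor series of $\Phi_i$ at the origin satisfies

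$$w_i+\alpha\cdot w\ge1.\tag{2.8}$$

*Proof:* It is enough to prove (2.8) after replacing each zero $w_j$ by an arbitrary $\varepsilon>0$, since we can then let $\varepsilon\to0$. So assume that all $w_j$ are positive. If (2.8) fails, its left side has a least value $\kappa<1$ over all $i$ and all monomials occurring in $\Phi_i$. With $S_t=\operatorname{diag}(t^{w_j})$, Taylor's formula shows that

$$\Gamma(z)=\lim_{t\to0^+}t^{-\kappa}S_t\Phi(S_tz)$$

exists and consists of the terms for which $\kappa$ is attained. Thus $\Gamma$ is a nonzero polynomial mapping with $\Gamma(0)=0$. It is monotone, being a limit of monotone mappings.

A linear term $(q_i^TAq_j)z_j$ occurs in $\Phi_i$ only if $i,j\le d$, and then $w_i+w_j=1$. So $\Gamma$ has no linear terms. A pure power $z_i^j$ occurs in $\Phi_i$ only if $j+1\ge m_i$, and then $(j+1)w_i\ge1$. So $\Gamma_i$ vanishes on the $i$th coordinate axis. By Lemma 2.4 every $\Gamma_i$ is linear, and hence $\Gamma=0$. This is a contradiction. ∎

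We can now prove the main result. To express it in terms that do not depend on a basis, we measure the error by

$$\mu(x)=\|F(x)\|^2+(x-x^*)^TF(x).\tag{2.9}$$

For a monotone $F$ with $F'(x^*)$ nonsingular, $\mu(x)\asymp\|x-x^*\|^2$ near $x^*$.

**Theorem 2.6** Let $F$ be monotone, analytic and not identically zero on an open convex set $D\subset R^n$, and let $x^*\in D$ be any zero of $F$. Then there are an $\ell\times n$ matrix $L$ with orthonormal rows, even integers $m_1,\ldots,m_\ell\ge2$, and a polynomial mapping $G:R^\ell\to R^\ell$ such that the following statements hold with

$$M=L,\qquad a_i=m_i,\qquad b_i=m_i/(m_i-1).$$

(i) $G$ is a monotone, one-to-one principal part of $F$ at $x^*$.

(ii) Near $x^*$, $\mu(x)\asymp|L(x-x^*)|_a$. If $F=\nabla f$, then also $f(x)-f(x^*)\asymp|L(x-x^*)|_a$.

(iii) Let a sequence generated by (1.1) converge to $x^*$ with $F(x_k)\ne0$. Then $\mu(x_{k+1})/\mu(x_k)\to0$ if and only if

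$$|LB_ks_k+G(-Ls_k)|_b=o(|Ls_k|_a).$$

If $F=\nabla f$, this condition is necessary and sufficient for $\{f(x_k)\}$ to converge Q-superlinearly to $f(x^*)$.

*Proof:* Take $x^*=0$. We first show that

$$N_m=\{v\in N:\omega(v)\ge m\}$$

is a subspace for each $m\le\infty$. It is clearly closed under scalar multiplication. Let $v,v'\in N_m$ be independent, and include them as $q_i,q_j$ in an admissible basis. Since $w_i,w_j\le1/m$, Lemma 2.5 shows that every monomial of $z_i\Phi_i+z_j\Phi_j$ involving only $z_i$ and $z_j$ has degree at least $m$. If $m=\infty$, there is no such monomial. Setting $z_i=z_j=t$ and the other variables to zero gives $\omega(v+v')\ge m$.

The subspaces $N_m$ are nested. So there is an orthonormal admissible basis such that each $N_m$ is spanned by basis vectors, and we use this basis from now on. If $2<m<\infty$, a nonzero combination of the $q_i$ with $m_i=m$ lies in $N_m$ but not in $N_{m+1}$. Its order $\omega$ is therefore exactly $m$.

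Number the basis so that $m_i$ is finite precisely for $i\le\ell$, and let $L$ have rows $q_1^T,\ldots,q_\ell^T$. Write the coordinates of $x$ as $z=(u,z')$, where $u=Lx$. By (2.8), every monomial of $\Phi$ involves $u$. Since $F$ is not identically zero, $\ell\ge1$. For $i\le\ell$, let $G_i(u)$ be the sum of those terms of $\Phi_i(u,0)$ that have weight exactly $1-w_i$. Then $G$ is an $(a,b)$-homogeneous polynomial mapping.

Let $\bar m=\max_{i\le\ell}m_i$ and $t=|u|_a$, so that $|u_j|\le t^{w_j}$. Taylor's formula in the variable $u$ gives

$$\Phi_i(u,z')=\sum_{|\alpha|\le\bar m}c_{i\alpha}(z')u^\alpha+O(\|u\|^{\bar m+1}),$$

uniformly for small $z'$, and the remainder is $o(t)$. The coefficients are analytic, so by Lemma 2.5 they vanish identically when $u^\alpha$ has weight less than $1-w_i$. Hence, as $z\to0$,

$$\Phi_i(z)=G_i(u)+o(t^{1-w_i})\quad(i\le\ell),\qquad \Phi_i(z)=O(t)\quad(i>\ell).\tag{2.10}$$

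This proves that $G$ is a principal part. It also shows that $G(u)$ is the limit of $\tau^{-1}T_a(\tau)LF(L^TT_a(\tau)u)$ as $\tau\to0^+$, so $G$ is monotone.

We need two further properties of $G$. For $v\in R^\ell$, let $\bar v$ consist of the first $d$ components of $v$. Let $\bar A$ be the nonsingular matrix $(q_i^TAq_j)_{i,j\le d}$.

(a) If $v_i=0$ for all $i>d$, then the first $d$ components of $G(v)$ form the vector $\bar A\bar v$.

(b) If $v^TG(u)$ is a linear function of $u$, then $v_i=0$ for all $i>d$.

Property (a) holds because the monomials of weight $1/2$ in $u_1,\ldots,u_d$ are the linear ones. For (b), write $v=\sum_mv^{(m)}$, where $v^{(m)}$ retains the components with $m_i=m$. All monomials of $(v^{(m)})^TG$ have weight $1-1/m$. Thus no cancellation occurs between different values of $m$, and each $(v^{(m)})^TG$ is linear. For $m>2$ this polynomial has no linear terms, so it vanishes. On the other hand, with $q=L^Tv^{(m)}$, the number $(v^{(m)})^TG(v^{(m)})$ is the coefficient of $\tau^m$ in $\tau q^TF(\tau q)$. If $q\ne0$, then $\omega(q)=m$ and this coefficient is not zero. Hence $v^{(m)}=0$ for $m>2$, which proves (b).

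To see that $G$ is one-to-one, suppose that $G(u)=G(u+v)=g$. The inequality

$$(G(y)-g)^T(y-u-\theta v)\ge0\qquad\text{for all }y\in R^\ell\tag{2.11}$$

holds for $\theta=0$ and $\theta=1$, and therefore for $0\le\theta\le1$. Put $y=u+\theta v+\varepsilon h$ with $h$ arbitrary, divide by $\varepsilon$, and let $\varepsilon\to0^+$. This gives $G(u+\theta v)=g$ for $0\le\theta\le1$. Since $G$ is a polynomial mapping, the same is true for all real $\theta$. By monotonicity, (2.11) then holds for all real $\theta$. Therefore $v^TG(y)$ is constant, and the constant is zero because $G(0)=0$. By (b), $v_i=0$ for $i>d$. By (a), $\bar v^T\bar A=0$. Hence $v=0$, and (i) is proved.

For (ii), we use (2.10), the orthonormality of the basis, and the bound $w_i\le1/4$ for $i>d$. They give

$$\mu(x)=\mu_0(u)+o(t),\qquad \mu_0(u)=\sum_{i\le d}G_i(u)^2+u^TG(u).$$

Since $\mu_0(T_a(\tau)u)=\tau\mu_0(u)$, it is enough to show that $\mu_0$ is positive away from the origin. Both terms of $\mu_0$ are nonnegative. Suppose that $\mu_0(v)=0$. The nondecreasing polynomial $\theta\mapsto v^TG(\theta v)$ vanishes at $0$ and $1$, and hence identically. Lemma 2.4 and (b) give $v_i=0$ for $i>d$, and then (a) gives $\bar A\bar v=0$. So $v=0$, and $\mu(x)\asymp|Lx|_a$.

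If $F=\nabla f$, then $f$ is convex and $f(x)-f(0)\le x^TF(x)\le\mu(x)$. In the other direction, for small $x$,

$$f(x)-f(0)\ge f(x)-f(x/2)\ge(x/2)^TF(x/2),$$

$$f(x)-f(0)\ge f(x/2)-f(0)\ge\|F(x/2)\|^2/(2c).$$

Here $c$ is a Lipschitz constant for $F$ near the origin, and the last inequality follows by taking the step $-F(x/2)/c$ from $x/2$. Since $\mu(x/2)\asymp|Lx|_a$, this proves (ii).

Statement (iii) follows from (i), (ii) and Theorem 2.2. ∎

By (ii), the zeros of $F$ near $x^*$ are the solutions of $L(x-x^*)=0$. So for large $k$, $\|u_k\|$ is the distance from $x_k$ to the set of zeros. Analyticity was used only to handle infinite orders. The theorem therefore also holds, with $\ell=n$, for a monotone $C^\infty$ mapping such that $\omega(v)<\infty$ for every nonzero $v\in N$.

## 3. The Davidon-Fletcher-Powell Method at a Degenerate Minimizer.

Powell [18] proved that the Davidon-Fletcher-Powell method with exact line searches is Q-superlinear for uniformly convex functions whose Hessian satisfies a Lipschitz condition at the minimizer. See [13] for the sharpness of that conclusion. We now consider minimizers at which the Hessian is zero.

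Let $f:R^n\to R$ be convex and analytic. We normalize the minimizer to $x^*=0$ and the minimum to $f(0)=0$, and we assume that

$$f(x)=P(x)+O(\|x\|^{m+1}),\tag{3.1}$$

where $P$ is a form of even degree $m\ge4$ such that $\nabla^2P(x)$ is positive definite for $x\ne0$. The level sets of $f$ are then compact and shrink to the origin, and $f$ has exactly one minimizer on each line. The mapping $\nabla P$ is a one-to-one principal part of $\nabla f$, with $L=M=I$, $a_i=m$ and $b_i=m/(m-1)$.

The function $\|x\|_P=(mP(x))^{1/m}$ is a norm. Let $\|\cdot\|_*$ be its dual norm, and let $\psi(g)=\frac12\|g\|_*^2$. Since $\nabla P(x)$ is $\|x\|_P^{m-1}$ times the gradient of the norm,

$$\|\nabla P(x)\|_*=\|x\|_P^{m-1},\qquad x^T\nabla P(x)=\|x\|_P^m.\tag{3.2}$$

Moreover, $\nabla P$ is a diffeomorphism of $R^n\setminus\{0\}$. It follows from (3.2) that $\|\cdot\|_*$ is smooth away from the origin, and that its gradient at $\nabla P(x)$ is $x/\|x\|_P$.

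The Hessian of $\psi$ is homogeneous of degree zero, so

$$K=\max\{h^T\nabla^2\psi(g)h:\ g\ne0,\ \|h\|_*=1\}$$

is finite. Integration along a segment gives

$$\|g-h\|_*^2\le\|g\|_*^2-2\nabla\psi(g)^Th+K\|h\|_*^2.\tag{3.3}$$

If $P$ is a power of a positive definite quadratic form, then $K=1$. By the inverse function theorem, $K$ depends continuously on the coefficients of $P$. Thus $K<2$ for a nonempty open set of forms.

The first lemma applies to any sequence of nonzero points in which $x_{k+1}$ minimizes $f$ on a line through $x_k$. Put

$$g_k=\nabla f(x_k),\qquad y_k=g_{k+1}-g_k,\qquad r_k=\|x_k\|_P,\qquad\rho_k=r_{k+1}/r_k.$$

**Lemma 3.1** There are positive constants $C$ and $\bar r$, depending only on $f$, such that $r_k\le\bar r$ implies $\rho_k\le1+Cr_k$ and

$$\frac{\|y_k\|_*^2}{\|g_k\|_*^2}\le1-2\rho_k^m+K\rho_k^{2m-2}+Cr_k\rho_k^{m-1}.\tag{3.4}$$

Furthermore, for each $c>0$ there is an $r(c)>0$ with the following property. If $r_k\le r(c)$ and $K\rho_k^{m-2}\le2-2c$ for all $k\ge k_0$, then for these $k$

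$$\frac{\|y_k\|_*^2}{\|g_k\|_*^2}\le1-c\rho_k^m+\varepsilon_k,\qquad\text{where }\varepsilon_k\ge0\text{ and }\sum\varepsilon_k<\infty.\tag{3.5}$$

*Proof:* The bound on $\rho_k$ follows from (3.1) and $f(x_{k+1})\le f(x_k)$. Since $\nabla f(x)=\nabla P(x)+O(\|x\|^m)$, we have

$$\|g_k\|_*=r_k^{m-1}(1+O(r_k)),\qquad\|g_{k+1}\|_*=r_{k+1}^{m-1}(1+O(r_k)),$$

$$\nabla\psi(g_k)=\|g_k\|_*\big(x_k/r_k+O(r_k)\big).$$

The line search gives $g_{k+1}^Ts_k=0$, and therefore

$$x_k^Tg_{k+1}=x_{k+1}^Tg_{k+1}=r_{k+1}^m(1+O(r_k)).$$

Substituting these relations in (3.3), with $g=g_k$ and $h=g_{k+1}$, yields (3.4).

Now choose $r(c)\le\min\{\bar r,c/(2C)\}$ so small that $r_k\le r(c)$ and $\rho_k<1/2$ imply $f(x_{k+1})\le f(x_k)/2$. If $\rho_k\ge1/2$, the last term of (3.4) is at most $c\rho_k^m$, and we take $\varepsilon_k=0$. Otherwise we take $\varepsilon_k=Cr_k$. The values $f(x_k)$ never increase, and each step of the second kind at least halves them. Since $r_k\asymp f(x_k)^{1/m}$, the series $\sum\varepsilon_k$ converges. ∎

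For the rest of this section let $n=2$. The Davidon-Fletcher-Powell method is

$$x_{k+1}=x_k-\lambda_kH_kg_k,\qquad H_{k+1}=H_k+\frac{s_ks_k^T}{s_k^Ty_k}-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k},\tag{3.6}$$

where $H_0$ is symmetric and positive definite and $\lambda_k$ is found by an exact line search. We consider runs that do not reach the minimizer in finitely many steps. Then $s_k^Ty_k=-s_k^Tg_k>0$, each $H_k$ is positive definite, and $H_{k+1}y_k=s_k$. Consequently

$$y_k^Ts_{k+1}=-\lambda_{k+1}s_k^Tg_{k+1}=0.$$

Since $g_{k+2}$ is also orthogonal to $s_{k+1}$, it is a nonzero multiple of $y_k$.

Let $\gamma$ be the maximum of $|\det(g,h)|$ over $\|g\|_*=\|h\|_*=1$, and define

$$\delta_k=\frac{|\det(g_k,g_{k+1})|}{\gamma\|g_k\|_*\|g_{k+1}\|_*}.$$

The vectors $g_k$ and $g_{k+1}$ are independent, because $g_k^Ts_k<0=g_{k+1}^Ts_k$. So $0<\delta_k\le1$. Replacing $g_{k+2}$ by $y_k$ in $\delta_{k+1}$ gives

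$$\delta_k/\delta_{k+1}=\|y_k\|_*/\|g_k\|_*.\tag{3.7}$$

We next use Section 2 to show that a step is nearly exact when $\delta_k$ is close to one.

**Lemma 3.2** For each $\varepsilon>0$ there is an $\eta\in(0,1)$, depending only on $f$ and $\varepsilon$, such that $r_k\le\eta$ and $\delta_k\ge1-\eta$ imply $\rho_k\le\varepsilon$.

*Proof:* Let $J$ be rotation through a right angle. The step $s_k$ is parallel to $Jg_{k+1}$, and

$$\|Jg_{k+1}\|_P=\max_{\|h\|_*=1}|h^TJg_{k+1}|\le\gamma\|g_{k+1}\|_*.$$

Therefore $-g_k^Ts_k\ge\delta_k\|g_k\|_*\|s_k\|_P$.

Suppose that the lemma is false. Then there is a sequence of steps, possibly taken from different runs, along which $r_k\to0$, $\delta_k\to1$ and $\rho_k>\varepsilon$. Let $p_k$ be the positive multiple of $s_k$ with $\|p_k\|_P^{m-1}=\|g_k\|_*$. Any limit point $(p,g)$ of $(p_k/\|p_k\|_P,\ g_k/\|g_k\|_*)$ satisfies

$$-g^Tp=\|p\|_P=\|g\|_*=1.$$

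Since the norm is differentiable, $g=\nabla P(-p)$. It follows that

$$\|\nabla P(-p_k)-g_k\|=o(\|p_k\|^{m-1}),$$

which is (2.5). Lemma 2.1 gives $\|x_k+p_k\|=o(\|x_k\|)$. As $f(x_{k+1})\le f(x_k+p_k)$, we obtain $\rho_k\to0$, a contradiction. ∎

**Theorem 3.3** Let $f:R^2\to R$ be convex and analytic and satisfy (3.1), where $P$ has even degree $m\geq4$ and a positive definite Hessian away from the origin. There is an $\eta>0$ such that a nonterminating run of (3.6) with exact line searches satisfies

$$\sum_{k=0}^\infty\rho_k^m<\infty\tag{3.8}$$

in each of the following cases:

(i) $r_0<\eta$ and $\delta_0>1-\eta$;

(ii) $K<2$, with $x_0$ and the symmetric positive definite matrix $H_0$ arbitrary.

In particular, $\{x_k\}$ then converges Q-superlinearly to the minimizer.

*Proof:* Suppose first that

$$x_k\to0\qquad\text{and}\qquad\limsup_{k\to\infty}K\rho_k^{m-2}<2.\tag{3.9}$$

By (3.5) and (3.7), there are $c>0$ and $k_0$ such that

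$$c\rho_k^m\le2\log\delta_{k+1}-2\log\delta_k+\varepsilon_k,\qquad k\ge k_0.$$

Summing, and using $\delta_k\le1$, we obtain (3.8). It remains to verify (3.9) in the two cases.

For (i), choose $\varepsilon\le1/2$ with $K\varepsilon^{m-2}\le1$, and let $\eta_1\le\bar r$ be supplied by Lemma 3.2. Choose $\eta\le\eta_1$ so that $(1-\eta)e^{-C\eta}\ge1-\eta_1$. Assume inductively that $\rho_j\le\varepsilon$ for $j<k$. Then $r_j\le2^{-j}\eta$ for $j\le k$. By (3.4) and (3.7), $(\delta_j/\delta_{j+1})^2\le1+Cr_j$ for $j<k$, and hence

$$\delta_k\ge\delta_0\exp\Big(-\frac C2\sum_{j<k}r_j\Big)\ge1-\eta_1.$$

Lemma 3.2 now gives $\rho_k\le\varepsilon$. Thus $\rho_k\le\varepsilon$ for all $k$, and (3.9) holds.

For (ii) we use a theorem of Powell [19]: if $f$ is convex and twice continuously differentiable, with bounded level sets, then the values $f(x_k)$ produced by (3.6) with exact line searches converge to the minimum of $f$. So $x_k\to0$. Lemma 3.1 gives $\limsup\rho_k\le1$, and (3.9) follows from $K<2$. ∎

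The conditions in (i) define an open set of initial data, because $g_1$ is parallel to $JH_0g_0$ and so

$$\delta_0=\frac{g_0^TH_0g_0}{\gamma\|g_0\|_*\|JH_0g_0\|_*}.$$

This set contains pairs with $x_0$ arbitrarily close to the minimizer. To see this, let $(g,h)$ attain the maximum $\gamma$, and let $x_0$ minimize $f(x)-\tau g^Tx$ for a small $\tau>0$. Since $g^TJh\ne0$, there is a symmetric positive definite $H_0$ with $H_0g=\pm Jh$. For this choice $\delta_0=1$.

If $S$ is the sum in (3.8), the inequality of the arithmetic and geometric means gives $r_k\le(S/k)^{k/m}r_0$.

## 4. Extensions

We first show that, at an isolated zero and with $L=M=I$, the hypothesis of Theorem 2.2 cannot be weakened.

**Theorem 4.1** Let $x^*$ be the only zero of $F$ in an open set $D$, let $L=M=I$, and let $G$ be $(a,b)$-homogeneous. Suppose that (2.6) and (2.7) are equivalent for every sequence (1.1) in $D\setminus\{x^*\}$ that converges to $x^*$. Then $G$ is a one-to-one principal part of $F$ at $x^*$.

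*Proof:* Every sequence in $D\setminus\{x^*\}$ with nonzero steps has the form (1.1), since some nonsingular matrix maps $s_k$ to $-F(x_k)$.

If (2.3) fails, there are $\varepsilon>0$ and points $x_k\to x^*$ with $|F(x_k)-G(u_k)|_b>\varepsilon|u_k|_a>0$. After passing to a subsequence, we may assume that $|u_{k+1}|_a\le|u_k|_a/(k+2)$. Then (2.6) holds, and hence so does (2.7). In the notation of the proof of Lemma 2.1, with $p_k=s_k$, these conditions give $\hat u_k+\hat p_k\to0$, $|\hat u_k|_a\to1$ and $\hat v_k-G(-\hat p_k)\to0$. Hence $\hat v_k-G(\hat u_k)\to0$, contrary to the choice of $x_k$. So $G$ is a principal part.

Now suppose that $G(u)=G(v)$ with $u\ne v$. We may assume that both points are nonzero, for if $v=0$ we can replace $v$ by $T_a(2)u$. For large $j$ put

$$x_{2j}=x^*+T_a(1/j!)u,\qquad x_{2j+1}=x^*+T_a(1/j!)(u-v).$$

For even $k$ we have $G(-s_k)=G(u_k)$ and $|s_k|_a\asymp|u_k|_a$, so (2.7) follows from (2.3). For odd $k$ the ratio in (2.6) tends to zero, so (2.7) follows from the first part of Lemma 2.1. However, for even $k$ the ratio in (2.6) is a positive constant. This contradicts the assumed equivalence. ∎

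When the weights in Theorem 2.6 are unequal, one may still ask about Q-superlinear convergence in the ordinary norm. This has a characterization too, although a less explicit one, since the step must be allowed a small perturbation.

Let $F$ be analytic and one-to-one near its zero $x^*$. The Łojasiewicz inequality [2, Theorem 6.4] states that if $\varphi,\chi$ are continuous subanalytic functions on a compact subanalytic set, and $\chi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge c|\chi|^\nu$ for some $c,\nu>0$. Hence there is an integer $\nu\ge1$ such that, near $x^*$,

$$\|F(x)-F(x')\|\ge c\|x-x'\|^\nu.\tag{4.1}$$

**Theorem 4.2** Let $F$ be analytic and one-to-one near its zero $x^*$, let $\nu$ be as in (4.1), and let $\Pi(u)$ be the Taylor polynomial of degree $\nu$ of $F(x^*+u)$. A sequence (1.1) with $x_k\to x^*$ and $x_k\ne x^*$ converges Q-superlinearly if and only if there are vectors $p_k$ such that

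$$\|p_k-s_k\|=o(\|s_k\|),\qquad\|B_ks_k+\Pi(-p_k)\|=o(\|s_k\|^\nu).$$

*Proof:* If the convergence is Q-superlinear, then $\|s_k\|/\|x_k-x^*\|\to1$, and $p_k=x^*-x_k$ has both properties. Conversely, the two properties give $\|F(x^*-p_k)-F(x_k)\|=o(\|s_k\|^\nu)$. By (4.1), $\|x_k+p_k-x^*\|=o(\|s_k\|)$. Therefore

$$\|x_{k+1}-x^*\|=o(\|s_k\|)=o(\|x_k-x^*\|+\|x_{k+1}-x^*\|),$$

and the convergence is Q-superlinear. ∎

Theorem 4.2 applies at every isolated zero of a monotone analytic mapping. Indeed, if such a mapping takes the same value at two points, the argument following (2.11) shows that it is constant on the segment joining them. By analyticity it is constant on the whole line, as far as the line stays in $D$. Pairs of this kind tending to $x^*$ would therefore produce a segment of zeros through $x^*$.

Lemma 3.1 also has a consequence in any number of variables. Consider the BFGS method with the scaling of Oren and Luenberger [16], which multiplies $B_k$ by $y_k^Ts_k/s_k^TB_ks_k$ before each update. With exact line searches in (1.2) this factor is $1/\lambda_k$, and the update becomes

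$$B_{k+1}=\tilde B_k+\frac{y_ky_k^T-g_kg_k^T}{y_k^Ts_k},\qquad\tilde B_k=B_k/\lambda_k.\tag{4.2}$$

**Theorem 4.3** Let $f:R^n\to R$ be convex and analytic and satisfy (3.1), where $P$ is a power of a positive definite quadratic form and $m\geq4$. There is a neighborhood of the minimizer such that, for every $x_0$ in it and every symmetric positive definite $B_0$, the method (1.2), (4.2) with exact line searches either terminates at the minimizer or satisfies (3.8).

*Proof:* The method is invariant under linear changes of variables, so we may take $P(x)=\|x\|^m/m$. Then $\|\cdot\|_*$ is the Euclidean norm and $K=1$. If $x_0$ is close enough to the origin, every $r_k$ is small and $\rho_k^{m-2}\le3/2$. So (3.5) holds for all $k$, with $c=1/4$.

We have $\tilde B_ks_k=-g_k$ and $s_k^T\tilde B_ks_k=y_k^Ts_k>0$. Thus $B_{k+1}$ is positive definite, and the determinant formula for the BFGS update gives

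$$\det B_{k+1}=\frac{y_k^Ts_k}{s_k^T\tilde B_ks_k}\det\tilde B_k=\det\tilde B_k.$$

Let $\Omega_k=\operatorname{tr}B_k/(\det B_k)^{1/n}$, which is at least $n$. Taking traces in (4.2) and using (3.5), we obtain

$$\frac{\Omega_{k+1}}{\Omega_k}=1-\chi_k\Big(1-\frac{\|y_k\|^2}{\|g_k\|^2}\Big)\le1-c\chi_k\rho_k^m+\varepsilon_k,$$

where

$$\chi_k=\frac{\|\tilde B_ks_k\|^2}{(s_k^T\tilde B_ks_k)\operatorname{tr}\tilde B_k}\in\Big[\frac1{n\operatorname{cond}B_k},\,1\Big].$$

Since $\sum\varepsilon_k<\infty$, the sequence $\{\Omega_k\}$ is bounded. Hence the condition numbers of the $B_k$ are bounded, and $\{\chi_k\}$ is bounded away from zero. Taking logarithms and summing gives (3.8). ∎

We finish with an example in which the weights are unequal. Apply (3.6) with exact line searches to

$$f(\xi,\zeta)=\xi^4/4+\zeta^2/2.$$

Suppose that $\xi_k\ne0$ and that $s_k$ is parallel to $(-\sigma_k,1)$, with $\sigma_k\ne0$. Put

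$$\alpha_k=\sigma_k^2\xi_k^2,\qquad\beta_k=1+\sigma_k\zeta_k/\xi_k,\qquad\theta_k=\xi_{k+1}/\xi_k,\qquad Q_k=1+\theta_k+\theta_k^2.$$

The line search gives $\zeta_{k+1}=\sigma_k\xi_{k+1}^3$, and the relation $y_k^Ts_{k+1}=0$ gives $\sigma_{k+1}=-1/(Q_k\xi_k^2\sigma_k)$. Consequently

$$\alpha_k\theta_k^3+\theta_k=\beta_k,\qquad\alpha_{k+1}=\frac{\theta_k^2}{Q_k^2\alpha_k},\qquad\beta_{k+1}=1-\frac{\theta_k^2}{Q_k},\tag{4.3}$$

and

$$f(x_{k+1})=\tfrac14\xi_{k+1}^4(1+2\alpha_k\theta_k^2).$$

Any $\alpha_0>0$ and $\beta_0\in(0,1)$ can be realized by a choice of $x_0$ and $H_0$, since $(-\sigma_0,1)$ is then not orthogonal to $g_0$. By induction, $0<\theta_k<1$ and $2/3<\beta_{k+1}<1$ for all $k$.

Suppose that $\alpha_k\ge64$. Then (4.3) gives, in turn,

$$\theta_k\le\alpha_k^{-1/3},\qquad\alpha_{k+1}\le\alpha_k^{-5/3},\qquad\theta_{k+1}\ge1-\theta_k^2-\alpha_{k+1}\ge\tfrac12,$$

and therefore $\alpha_{k+2}\ge\frac4{49}\alpha_k^{5/3}\ge\frac{64}{49}\alpha_k$. So if $\alpha_0\ge64$, then along the even indices

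$$\theta_k\to0,\qquad\alpha_k\theta_k^2=(\beta_k-\theta_k)/\theta_k\to\infty,\qquad\alpha_{k+1}\to0,\qquad\theta_{k+1}\to1.$$

Along the same indices,

$$\frac{f(x_{k+1})}{f(x_k)}\le\theta_k^4+2\theta_k^3\to0,\qquad\frac{f(x_{k+2})}{f(x_{k+1})}\le\frac{1+2\alpha_{k+1}}{1+2\alpha_k\theta_k^2}\to0.$$

On the other hand, $(\zeta_{k+1}/\xi_{k+1})^2=\alpha_k\theta_k^4\xi_k^2\le\xi_k^2\to0$. Hence $\|x_{k+1}\|/\|x_k\|\to1$ along the odd indices.

Thus, for an open set of initial data, the function values converge Q-superlinearly while the iterates do not. The weighted measure in Theorem 2.6 detects superlinear behavior of a classical method that the Q-rate in the norm misses.

Finally, let $\theta$ be the real root of $\theta^3+\theta=1$, and let $Q=1+\theta+\theta^2$. Then $\alpha_0=\theta/Q$, $\beta_0=(1+\theta)/Q$ is a fixed point of (4.3). For this run $f(x_{k+1})/f(x_k)=\theta^4$ for $k\ge1$. So at a singular minimizer the method need not be superlinear from every start.

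## 5. Concluding Remarks

The closest antecedent of Theorem 2.6(i) comes from harmonic analysis. Schulz [21] proved that a smooth convex function of finite type is, in suitable coordinates, a weighted homogeneous polynomial plus terms of higher weight. The flag of subspaces $N_m$ is modeled on his construction. A monotone mapping need not have a potential, and Lemmas 2.4 and 2.5 take the place of the convexity arguments. We have not found this extension, or the resulting characterization of superlinear convergence, in the literature. Weighted homogeneous principal parts themselves are standard in singularity theory [1].

The two-variable relations used in Section 3 are familiar from Powell's work [20]. Maximizing a determinant over unit vectors is the classical construction of an Auerbach basis. The quantity $\Omega_k$ is, up to a constant factor, the measure of Dennis and Wolkowicz [8].

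Earlier work on singular zeros mostly analyzes particular methods. It establishes linear rates for the methods of Newton and Broyden, and faster rates for accelerated variants, under regularity conditions on higher derivatives [5, 10, 14]. Lee and Wright [12] give sufficient conditions for superlinear convergence when the distance to the solution set is $O(\|F(x)\|^q)$ with $q>1/2$. No such bound holds when some $m_i$ in Theorem 2.6 exceeds 2, because (2.10) then gives $\|F(x^*+\tau q_i)\|=O(\tau^2)$.

Dennis and Moré [7] also asked for a directional condition that ensures local convergence. When $\ell=n$ and $G$ is one-to-one, Lemma 2.1 provides one. An argument by contradiction gives an $\eta>0$ such that

$$0<|u_k|_a\le\eta\qquad\text{and}\qquad|MB_ks_k+G(-Ls_k)|_b\le\eta|Ls_k|_a$$

imply $|u_{k+1}|_a\le\frac12|u_k|_a$. At a nonsingular zero this is essentially the local convergence theorem for inexact Newton methods [6].

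Our results do not cover all singular zeros. The mapping $F(x)=x^2$, for example, has no one-to-one principal part, so by Theorem 4.1 no condition of the form (2.7) characterizes superlinear convergence to its zero. The proof of Theorem 3.3 depends on there being only two variables, and we do not know what rate the unscaled method attains under (3.1) when $n\ge3$.
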